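# Sharp Error Growth of a Single-Landmark Inertial Navigation Observer without Uniform Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generic inertial navigation observer of Benahmed, Hamel and Berkane runs a Kalman–Bucy filter on a 15-dimensional embedding of the extended pose. Its stability rests on uniform observability. This paper determines how fast its error can grow when that property is lost. We assume exact measurements, a constant block-scalar process weight, bounded weights on velocity sensors, and one known landmark that stays in view. The trajectory, the other sensors and their outages are arbitrary. We prove that the error is $O(t^\gamma)$ with $\gamma=\frac12\big(1-(1+\kappa)^{-1/2}\big)$, and that this exponent is attained, even on a bounded trajectory. The number $\kappa$ is explicit. It vanishes if no velocity sensor is used, and otherwise depends on where the origin of the inertial frame is placed. Thus one more exact sensor can make a bounded error unbounded, while moving the origin to the landmark always prevents this. For GPS position aiding on bounded trajectories we also give a convergence condition that allows arbitrarily long outages. With a magnetometer, this condition is necessary and sufficient.

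## I. Introduction

An inertial navigation system (INS) needs external measurements to limit its drift, and these come and go during a mission. Benahmed, Hamel and Berkane [1] showed that eight types of aiding, including GPS, landmarks, bearings and Doppler velocity, are linear outputs of one linear time-varying (LTV) system. A Kalman–Bucy filter for this system, followed by a complementary filter on $\mathrm{SO}(3)$ [2], is almost globally asymptotically stable under uniform observability (UO). They also simulate a one-second GPS outage and conclude that a single landmark keeps the error bounded. Their theorem does not cover outages of arbitrary length, because one landmark does not give UO. This raises a question: *if one landmark stays in view, does the error stay bounded whatever the vehicle and the other sensors do?*

The standard analysis of Riccati observers assumes UO [3]–[5], and UO has recently been characterized for constant dynamics with real spectrum [6]. The observer of [7] accepts intermittent satellite measurements, provided that they are persistently available. Other work relaxes the conditions on the process noise [8], [9], or replaces the filter by one designed for excitation on a finite interval [10], [11]. Without excitation, the Riccati matrix $P$ of a filter with process noise is unbounded, as is well known in parameter estimation [12]. In our problem it can grow linearly, so monotonicity of the usual Lyapunov function $\tilde x^\top P^{-1}\tilde x$ bounds the error only by $O(\sqrt t)$.

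The main contribution of this work is the exact worst-case growth exponent, for exact measurements and constant block-scalar process weights such as the one used in [1]. Without velocity sensors the exponent is zero, which proves the boundedness observed in [1], in the noise-free case, for every outage pattern. With a velocity sensor and no magnetometer, it is positive unless the landmark lies on the vertical through the origin. The same mechanism turns a steady offset in a body-frame velocity sensor into a linear position drift. To our knowledge, neither the exponent nor the instability has been reported before.

The proofs use the classical Hamiltonian equations of optimal smoothing [13] and a time-weighted energy. The weight was suggested by weighted positivity arguments for elliptic equations [14].

## II. Notation

We write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm. For matrices these symbols denote the Frobenius product and norm, and a $3\times3$ matrix is identified with its vectorization when it is part of a state. The canonical basis of $\mathbb R^3$ is $e_1,e_2,e_3$, the Kronecker product is $\otimes$, and $[x]_\times y=x\times y$. The letter $c$ denotes a positive constant that may change from line to line.

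## III. Problem Formulation

The vehicle obeys
$$\dot p^{\mathcal I}=v^{\mathcal I},\qquad \dot v^{\mathcal I}=g+Ra^{\mathcal B},\qquad \dot R=R[\omega]_\times ,$$
where $g\neq0$ is gravity and $\omega,a^{\mathcal B}$ are measured. Following [1], let $Z=R^\top$ and $x^{\mathcal B}=(p^{\mathcal B},v^{\mathcal B},Z)=(R^\top p^{\mathcal I},R^\top v^{\mathcal I},R^\top)\in\mathbb R^{15}$. Then $\dot x^{\mathcal B}=A(t)x^{\mathcal B}+(0,a^{\mathcal B},0)$, where
$$A(t)=\bar A\otimes I_3-I_5\otimes[\omega]_\times,\qquad \bar A=\begin{bmatrix}0&1&0_{1\times3}\\0&0&g^\top\\0_{3\times1}&0_{3\times1}&0_{3\times3}\end{bmatrix}.$$

Each sensor gives an output $y_i=C_i(t)x^{\mathcal B}$. We denote by $C_i^v$ the block of $C_i$ that multiplies $v^{\mathcal B}$. The following sensors will be used by name.

| Sensor | $C_ix^{\mathcal B}$ |
|---|---|
| Landmark at $p_\ell$ | $Zp_\ell-p^{\mathcal B}$ |
| Magnetometer, field $m^{\mathcal I}$ | $Zm^{\mathcal I}$ |
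| GPS position $m_{gp}$ | $Zm_{gp}-p^{\mathcal B}$ |
| GPS velocity | $Zv^{\mathcal I}-v^{\mathcal B}$ |
| Doppler or airspeed sensor | $v^{\mathcal B}$ |

With the outputs stacked, the observer of [1] is
$$\begin{aligned}\dot{\hat x}^{\mathcal B}&=A\hat x^{\mathcal B}+(0,a^{\mathcal B},0)+PC^\top Q\,(y-C\hat x^{\mathcal B}),\\ \dot P&=AP+PA^\top-PC^\top QCP+M,\end{aligned}\tag{1}$$
followed by
$$\dot{\hat R}=\hat R[\omega+\hat R^\top\sigma_R]_\times,\qquad \sigma_R=\tfrac12\sum_{i=1}^3\rho_i(\hat R\hat Ze_i)\times e_i,\qquad\rho_i>0.\tag{2}$$
The error is $\tilde x^{\mathcal B}=x^{\mathcal B}-\hat x^{\mathcal B}=(\tilde p^{\mathcal B},\tilde v^{\mathcal B},\tilde Z)$. The inertial position estimate is $\hat p^{\mathcal I}=\hat R\hat p^{\mathcal B}$. The numbers $|p^{\mathcal I}-\hat p^{\mathcal I}|$ and $|\tilde p^{\mathcal B}|$ differ by at most $2|p^{\mathcal I}|$, so on bounded trajectories they grow at the same rate.

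**Assumption 1.** $P(0)\succ0$ and $M=\mathrm{diag}(\mu_pI_3,\mu_vI_3,\mu_zI_9)$, with constants $\mu_p,\mu_v,\mu_z>0$.

**Assumption 2.** The matrices $C(t)$ and $Q(t)=\mathrm{diag}(Q_i(t))\succeq0$ are piecewise continuous, and the following hold.

- (i) One landmark $p_\ell$ is always measured, with weight $Q_i\succeq q_0I_3$, $q_0>0$. Optionally, so is a magnetic field $m^{\mathcal I}$ not parallel to $g$. We call these sensors *permanent*.
- (ii) $\sum_i(C_i^v)^\top Q_iC_i^v\preceq q_vI_3$ for a constant $q_v\ge0$.

An outage of sensor $i$ is modeled by $Q_i(t)=0$. Nothing else is required of the other sensors. They may include all eight types in [1], as well as the virtual output proposed there. If none of them involves velocity, we take $q_v=0$. Measurements are exact except in Proposition 1.

The objective is to find the fastest growth of $\tilde x^{\mathcal B}$ that these assumptions allow.

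## IV. Main Results

### A. The Worst-Case Growth Exponent

Let $\mathcal H$ be the orthogonal complement of $g$, or of $\{g,m^{\mathcal I}\}$ if there is a permanent magnetometer. Let $\Pi$ be the orthogonal projector onto $\mathcal H$, and set
$$\ell=\Pi p_\ell,\qquad d=|\ell|,\qquad \kappa=\frac{\mu_z\,q_v\,d^2}{1+\mu_pq_v},\qquad \gamma=\frac12\Big(1-\frac1{\sqrt{1+\kappa}}\Big).\tag{3}$$
Without a magnetometer, $d$ is the horizontal distance from the origin to the landmark. Note that $0\le\gamma<\frac12$.

**Theorem 1.** Under Assumptions 1 and 2, for all $t\geq 0$,
$$|\tilde x^{\mathcal B}(t)|\le c\,(1+t)^{\gamma}\,|\tilde x^{\mathcal B}(0)|,\tag{4}$$
$$|\tilde v^{\mathcal B}(t)|+|\tilde Z(t)g|+|\tilde p^{\mathcal B}(t)-\tilde Z(t)p_\ell|\le c\,(1+t)^{\gamma-1/2}\,|\tilde x^{\mathcal B}(0)|.\tag{5}$$
The constant $c$ depends only on $P(0)$, $M$, $q_0$, $q_v$, $g$, $p_\ell$ and, if present, $m^{\mathcal I}$.

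**Proof:** See Appendix B. ∎

By (5), the body-frame estimates of velocity, gravity and position relative to the landmark always converge. The remaining part of the error can grow exactly as fast as (4) permits.

**Theorem 2.** Let Assumptions 1 and 2 hold with $\kappa>0$. Suppose that the only non-permanent sensor is GPS velocity, with weight $q_v\chi(t)I_3$, where
$$0\le\chi\le1,\qquad\int_0^\infty\frac{1-\chi(t)}{\sqrt{1+t}}\,dt<\infty .$$
Suppose also that
$$v^{\mathcal I}(t)=\frac{\ell}{2(1+t)}\quad\text{whenever }\chi(t)>0.\tag{6}$$
Then, for any attitude motion, there is a matrix $\Gamma\in\mathbb R^{3\times15}$ of rank three such that
$$\lim_{t\to\infty}t^{-\gamma}R(t)\,\tilde p^{\mathcal B}(t)=\Gamma\,\tilde x^{\mathcal B}(0).$$
In particular, the position error grows like $t^\gamma$ for almost every initial error.

**Proof:** See Appendix C. ∎

The motion (6) is that of a vehicle coasting along a line under quadratic drag. With $\chi\equiv1$ there is no outage: the vehicle covers a distance of order $\log t$ while its estimate moves away like $t^\gamma$.

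The trajectory can also be bounded. Take a smooth $\chi$ that equals $1$ outside the intervals $[2^k,2^k+1]$, $k\ge1$, and vanishes on their middle thirds. The distance covered between two outages is bounded. The vehicle can therefore return to its starting point during each outage, with bounded speed and acceleration.

**Corollary 1.** Fix the tuning, the permanent sensors and $q_v$. The error is bounded for all initial errors, trajectories and further sensors allowed by Assumptions 1 and 2 if and only if $q_v=0$ or $d=0$. The same equivalence holds if only bounded trajectories are considered.

The instability comes from the embedding. The landmark constrains only $\hat p^{\mathcal B}-\hat Zp_\ell$. Since $\hat Z$ need not be orthogonal, the filter can stretch $\hat Z$ along $\ell$ and move $\hat p^{\mathcal B}$ with it, leaving the landmark residual unchanged. It attributes part of a velocity residual to such a stretching. Along (6), an existing stretch creates a residual whose sign increases the stretch.

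**Remark 1.** The remedy costs nothing: run (1) in an inertial frame centered at the landmark. Then $d=0$, and the error is bounded for every admissible choice of the other sensors. The embedded state changes by the constant invertible map $p^{\mathcal B}\mapsto p^{\mathcal B}-Zp_\ell$, so UO and the stability theorem of [1] are unaffected. Centering at the landmarks is used for a different observer in [15].

### B. A Steady Velocity Offset

The number $\kappa$ also governs the response to a common sensor error, such as an unmodeled wind or current.

**Proposition 1.** Let Assumption 1 hold. Use the permanent sensors with weights $q_0I_3$, and a Doppler or airspeed sensor with weight $q_vI_3$, $q_v>0$. Suppose that the latter reads $R^\top(v^{\mathcal I}+w)$ for a constant $w$. Then, on every trajectory,
$$R(t)\,\tilde p^{\mathcal B}(t)=-\frac{\kappa}{1+\kappa}\,w\,t+O(1).$$
If $d=0$, the whole error is bounded.

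**Proof:** See Appendix D. ∎

For large $\kappa$, the estimate thus integrates nearly all of the offset, although the landmark is never lost.

## V. Application: GPS and a Single Landmark with Arbitrary Outages

We return to the configurations of [1, Lemmas 2 and 3]. These consist of the permanent sensors and GPS position, to which we give the weight $\chi(t)I_3$ with $\chi\ge0$. Here $q_v=0$, so Theorem 1 bounds the error uniformly over all trajectories and outages. It remains to ask how much GPS is needed for convergence. Fix $\delta\ge1$ and let
$$\eta_k=\min_{n\in\mathcal H,\ |n|=1}\ \int_{k\delta}^{(k+1)\delta}\chi(t)\,\big(n\cdot(m_{gp}(t)-p_\ell)\big)^2\,dt .$$

**Theorem 3.** In this configuration, let Assumptions 1 and 2 hold, and let $\chi$ and $m_{gp}$ be bounded. If
$$\sum_{k\ge1}k\,\eta_k=\infty,\tag{7}$$
then $\tilde x^{\mathcal B}(t)\to0$ for every initial error. For each such error, $R\hat R^\top\to I_3$ for almost every $\hat R(0)$. With a permanent magnetometer, (7) is also necessary for $\tilde x^{\mathcal B}$ to converge to zero from every initial error.

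**Proof:** See Appendix E. ∎

The excitation conditions of [1] keep $\eta_k$ bounded away from zero. Condition (7) holds as soon as infinitely many windows have a common positive lower bound on $\eta_k$, however far apart they are. With the magnetometer it reads
$$\int_0^\infty t\,\chi(t)\,\big((g\times m^{\mathcal I})\cdot(m_{gp}(t)-p_\ell)\big)^2dt=\infty .$$

## VI. Numerical Illustration

The simulations in [1] use $p_\ell=(2,0,0)$, output weights $0.05$, and a process weight $100I_{15}$, denoted there by $V$. The table evaluates (3) for this tuning, without a magnetometer. The entries are values of the formulas, not simulation results.

| Configuration | $\kappa$ | Exponent $\gamma$ | Drift factor $\kappa/(1+\kappa)$ |
|---|---|---|---|
| As in [1], no velocity sensor | $0$ | $0$ | – |
| Velocity sensor added, $q_v=0.05$ | $10/3$ | $0.26$ | $0.77$ |
| Same, with $d=20$ | $1000/3$ | $0.47$ | $0.997$ |
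| Same, origin at the landmark | $0$ | $0$ | $0$ |

## VII. Conclusion

With one permanent landmark, exact measurements and a constant block-scalar process weight, the worst-case error of the observer of [1] grows exactly like $t^\gamma$, with $\gamma$ given by (3). Velocity sensors are the only source of growth, and centering the frame at the landmark removes it. General process weights, stochastic noise, and an exact convergence criterion without the magnetometer are not treated here.

## Appendix

### A. Hamiltonian Form of the Error Dynamics

Let $\mathcal T=I_5\otimes R$ and define
$$\xi=\mathcal T\tilde x^{\mathcal B},\qquad\mathcal P=\mathcal TP\mathcal T^\top,\qquad G=\mathcal TC^\top QC\mathcal T^\top,\qquad\mathcal A=\bar A\otimes I_3.$$
Since $\mathcal T$ is orthogonal and commutes with $M$,
$$\dot\xi=(\mathcal A-\mathcal PG)\xi,\qquad\dot{\mathcal P}=\mathcal A\mathcal P+\mathcal P\mathcal A^\top-\mathcal PG\mathcal P+M.\tag{8}$$

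Write $x=(p,v,E)$ and $\lambda=(\lambda_p,\lambda_v,\Lambda)$, with $E,\Lambda\in\mathbb R^{3\times3}$. Then $\mathcal Ax=(v,Eg,0)$ and $\mathcal A^\top\lambda=(0,\lambda_p,\lambda_vg^\top)$. A *$T$-solution* is a solution on $[0,T]$ of
$$\dot x=\mathcal Ax+M\lambda,\qquad\dot\lambda=-\mathcal A^\top\lambda+Gx,\qquad\lambda(T)=0.\tag{9}$$
Differentiating $x\cdot\lambda$ gives
$$W(t):=-x(t)\cdot\lambda(t)=\int_t^Th,\qquad h:=\lambda^\top M\lambda+x^\top Gx\ge0.\tag{10}$$

**Lemma 1.** The relation $\xi=x-\mathcal P\lambda$ is a bijection between $T$-solutions and solutions $\xi$ of (8). It satisfies $x(T)=\xi(T)$ and
$$|x(0)|^2+|\lambda(0)|^2+W(0)\le c|\xi(0)|^2 .$$
For fixed $\xi$, the $T$-solutions converge locally uniformly as $T\to\infty$.

**Proof:** Let $\Phi$ be the transition matrix of $\mathcal A-\mathcal PG$. Given $\xi$, set
$$\lambda(t)=-\int_t^T\Phi(t',t)^\top G(t')\xi(t')\,dt',\qquad x=\xi+\mathcal P\lambda .$$
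Differentiation gives (9). Every $T$-solution arises in this way, since $x(T)=\xi(T)$ is arbitrary. The bound follows from
$$0\le W(0)=-\xi(0)\cdot\lambda(0)-\lambda(0)^\top\mathcal P(0)\lambda(0).$$
Finally, $\lambda(0)=-S_T\xi(0)$ with $S_T=\int_0^T\Phi(t,0)^\top G\,\Phi(t,0)\,dt$. This symmetric matrix is nondecreasing in $T$ and bounded, so it converges. ∎

Split $x$ into
$$F=E\Pi,\qquad x_o=(s,v,E_o),\qquad s=p-F\ell,\qquad E_o=E(I_3-\Pi).$$
The part $x_o$ is the one that the permanent sensors observe.

**Lemma 2.** On every interval $I\subset[0,T]$ of length one, $\sup_I|x_o|^2\le c\int_Ih$.

**Proof:** Since $\Pi g=0$, we have $\dot x_o=(v,E_og,0)+O(|\lambda|)$. The outputs $p-Ep_\ell=s-E_op_\ell$ and, if present, $Em^{\mathcal I}=E_om^{\mathcal I}$ have squared norms at most $h/q_0$.

This time-invariant system is observable. Indeed, if the outputs vanish along an unforced motion, two differentiations give $v=0$ and $E_og=0$. Hence $E_o$ vanishes on $\mathcal H^\perp$, so $E_o=0$ and $s=0$. The claim follows from positivity of the Gramian on a unit interval, variation of constants, and $|\lambda|^2\le ch$. ∎

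### B. Proof of Theorem 1

Put $\sigma=(1+\kappa)^{-1/2}=1-2\gamma$, so that
$$\sigma^2\kappa=4\gamma(1-\gamma).\tag{11}$$
For a $T$-solution and a constant $\tau_0\ge1$, define
$$\tau=t+\tau_0,\qquad N=\frac{|F|^2}{2\mu_z},\qquad\mathcal E=\tau^{-2\gamma}(\tau W+N).$$

**Lemma 3.** There are $\tau_0$ and $c$, depending only on $M,q_0,q_v,g,p_\ell,m^{\mathcal I}$, such that for $0\le t_0\le T-1$ and $t\in[t_0,T]$,
$$\mathcal E(t)\le c\,\mathcal E(t_0),\qquad|x_o(t)|^2+|\lambda_v(t)|^2\le c\,\tau^{2\gamma-1}\mathcal E(t_0).\tag{12}$$
If $\gamma=0$, then also $\int_{t_0}^T\tau h\le c\,\mathcal E(t_0)$.

**Proof:** The constants $c$ in this proof do not depend on $\tau_0$.

*Step 1: the velocity channel.* Let $f$ be the $v$-component of $Gx$. The $v$-diagonal block of $G\succeq 0$ is at most $q_vI_3$, so $|f|^2\le q_v\,x^\top Gx$. By (9), $\dot\lambda_v=f-\lambda_p$ and $\lambda_v(T)=0$. Hence
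$$|\lambda_v(t)|^2\le2\int_t^T|\lambda_v||\dot\lambda_v|\le cW(t).\tag{13}$$
Define
$$u=\frac{\mu_pq_v\lambda_p+f}{1+\mu_pq_v}=\lambda_p+\frac{\dot\lambda_v}{1+\mu_pq_v},\qquad b=\frac{F\ell\cdot\lambda_v}{1+\mu_pq_v}.$$
Let $h_1=\mu_p|\lambda_p|^2+x^\top Gx$ and $h_2=\mu_z|\Lambda|^2$, so that $h_1+h_2\le h$. The Cauchy–Schwarz inequality gives $|u|^2\le q_vh_1/(1+\mu_pq_v)$. Also $\dot F=\mu_z\Lambda\Pi$, so $\dot N=F\cdot\Lambda$. Therefore
$$|F\ell\cdot u|\le\sqrt{2\kappa Nh_1},\qquad|\dot N|\le\sqrt{2Nh_2}.\tag{14}$$

*Step 2: a corrected energy.* We have
$$x\cdot\lambda=F\cdot\Lambda+F\ell\cdot\lambda_p+O(|x_o||\lambda|),\qquad F\ell\cdot\lambda_p=F\ell\cdot u-\dot b+O(|\lambda|^2).$$
Thus
$$W=-\dot N-F\ell\cdot u+\dot b+O(|x_o|^2+h).\tag{15}$$
Set $L=\tau^{-2\gamma}(\tau W+N-\sigma b)$. By (13), $|b|\le c\sqrt{NW}\le c\tau^{-1/2}(\tau W+N)$. For large $\tau_0$ we therefore have $\frac12\mathcal E\le L\le\frac32\mathcal E$. Using $\dot W=-h$ and (15),
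$$\tau^{2\gamma}\dot L=2\gamma\dot N-\sigma F\ell\cdot u-\tau h-\frac{2\gamma N}{\tau}+\frac{2\gamma\sigma b}{\tau}+O(|x_o|^2+h).$$
By (14) and (11),
$$2\gamma\dot N-\sigma F\ell\cdot u\le\sqrt{2Nh\,(4\gamma^2+\sigma^2\kappa)}=\sqrt{8\gamma Nh}.$$
The value (3) of $\gamma$ is the one for which this term completes a square. With $D=\sqrt{\tau h}-\sqrt{2\gamma N/\tau}$ and $|b|/\tau\le c(h+N/\tau^2)$, we obtain
$$\tau^{2\gamma}\dot L\le-D^2+c\,\big(|x_o|^2+h+N/\tau^2\big).\tag{16}$$

*Step 3: absorbing the remainder.* Lemma 2 gives
$$\int_{t_0}^t\tau^{-2\gamma}|x_o|^2\le c\int_{t_0}^t\tau^{-2\gamma}h+c\,\mathcal E(t_0).$$
To see this when $t\ge t_0+1$, cover $[t_0,t]$ by unit subintervals with overlap at most two. Otherwise use $\int_{t_0}^{t_0+1}h\le W(t_0)$. Moreover, $h\le2D^2/\tau+4\gamma N/\tau^2$. Integrating (16), with $\tau_0$ large enough to absorb the terms $cD^2/\tau$, yields
$$\mathcal E(t)+\int_{t_0}^t\tau^{-2\gamma}D^2\le c\,\mathcal E(t_0)+c\int_{t_0}^t\frac{\mathcal E}{\tau^2}.$$
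By Gronwall's inequality, the left side is at most $c\,\mathcal E(t_0)$. This gives the first estimate in (12). It also gives the last claim, since $D^2=\tau h$ when $\gamma=0$. The second estimate in (12) follows from (13) and from Lemma 2 on the unit interval starting at $\max(t_0,t-1)$. ∎

To prove Theorem 1 at a time $T\ge1$, take the $T$-solution associated with $\xi$. Lemma 1 gives $\mathcal E(0)\le c|\xi(0)|^2$ and $x(T)=\xi(T)$. By (12),
$$|F(T)|\le c(1+T)^{\gamma}|\xi(0)|,\qquad|x_o(T)|\le c(1+T)^{\gamma-1/2}|\xi(0)|.$$
These imply (4) and (5), because the left side of (5) equals $|v|+|E_og|+|s-E_op_\ell|$. For $T<1$, integrate the first equation of (9) and use $\int_0^T|\lambda|^2\le cW(0)$. ∎

### C. Proof of Theorem 2

The pairing of two solutions of a linear Hamiltonian system is constant. The next lemma extracts a lower bound from an approximate solution.

**Lemma 4.** Let $(x^\circ,\lambda^\circ)$ be a curve on $[0,\infty)$ with $x^\circ\cdot\lambda^\circ\ge c^{-1}\tau^\sigma$ and $|x^\circ|\le c\tau^{1-\gamma}$. For a $T$-solution put $\Omega=x\cdot\lambda^\circ-\lambda\cdot x^\circ$. Suppose that
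$$|\Omega(T)-\Omega(t_0)|\le\varepsilon(t_0)\sqrt{\mathcal E(t_0)}\tag{17}$$
for all $t_0\ge 0$, all $T\ge t_0+1$ and all $T$-solutions, where $\varepsilon(t_0)\to0$ as $t_0\to\infty$. Then $\xi(t)\cdot\lambda^\circ(t)$ converges for every solution of (8), and its limit is a nonzero linear function of $\xi(0)$.

**Proof:** Note that $\Omega(T)=\xi(T)\cdot\lambda^\circ(T)$. For fixed $\xi$ and $t_0$, the value $\Omega(t_0)$ converges as $T\to\infty$, by Lemma 1. The right side of (17) is at most $c\,\varepsilon(t_0)|\xi(0)|$. Hence $\xi(T)\cdot\lambda^\circ(T)$ is Cauchy.

Next, a $T$-solution with $x(t_0)=0$ has $W(t_0)=0$. Then $\lambda=0$ on $[t_0,T]$, and the solution vanishes. So there is a unique $T$-solution with $x(t_0)=x^\circ(t_0)$. At time $t_0$ it satisfies
$$\Omega=x^\circ\cdot\lambda^\circ+W\ge c^{-1}\tau^\sigma+W,\qquad\mathcal E\le\tau^\sigma W+c\tau^{2\sigma}\le c\,\Omega^2 .$$
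Fix $t_0$ so large that (17) gives $\Omega(T)\ge\frac12\Omega(t_0)>0$ for these solutions, for every $T\ge t_0+1$.

From here on, constants may depend on $t_0$ but not on $T$. On $[t_0,t_0+1]$ the matrix $G$ is bounded, so $|\lambda|^2+|\dot\lambda|^2\le ch$. Hence $|\lambda(t_0)|^2\le cW(t_0)$. The associated error $\xi=x-\mathcal P\lambda$ thus satisfies
$$|\xi(0)|\le c|\xi(t_0)|\le c\big(1+\sqrt{W(t_0)}\big)\le c\,\Omega(t_0)\le c\,\xi(T)\cdot\lambda^\circ(T).$$
The linear functions $\xi(0)\mapsto\xi(T)\cdot\lambda^\circ(T)$ therefore have norms bounded away from zero, and so does their limit. ∎

We now prove Theorem 2. Let $\theta=1+t$, which is comparable to $\tau$. For a unit vector $n\in\mathbb R^3$, define
$$\lambda_p^\circ=\frac{\sigma\kappa}{2\mu_zd^2}\,\theta^{-\gamma}n,\qquad\lambda_v^\circ=0,\qquad\Lambda^\circ=\frac{1-\gamma}{\mu_zd^2}\,\theta^{-\gamma}n\ell^\top,$$
$$p^\circ=\theta^{1-\gamma}n,\qquad v^\circ=\tfrac12\theta^{-\gamma}n+\frac{\lambda_p^\circ}{q_v},\qquad E^\circ=\frac{\theta^{1-\gamma}}{d^2}\,n\ell^\top .$$
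The size conditions of Lemma 4 hold, since $x^\circ\cdot\lambda^\circ\ge E^\circ\cdot\Lambda^\circ=(1-\gamma)\theta^\sigma/(\mu_zd^2)$.

The permanent outputs vanish on $x^\circ$. By (6), GPS velocity contributes $q_v\chi\,|v-E\ell/(2\theta)|^2$ to $x^\top Gx$. Therefore
$$Gx^\circ=\chi\,\Big(0,\ \lambda_p^\circ,\ -\frac{\lambda_p^\circ\ell^\top}{2\theta}\Big).$$
From (3) we get $v^\circ+\mu_p\lambda_p^\circ=\dot p^\circ$, and from (11) we get $\dot\Lambda^\circ=-\sigma\lambda_p^\circ\ell^\top/(2\theta)$. The residuals in (9) are thus
$$r_x:=\dot x^\circ-\mathcal Ax^\circ-M\lambda^\circ=\Big(0,\ -\frac\gamma\theta v^\circ,\ 0\Big),$$
$$r_\lambda:=\dot\lambda^\circ+\mathcal A^\top\lambda^\circ-Gx^\circ=\Big(-\frac\gamma\theta\lambda_p^\circ,\ (1-\chi)\lambda_p^\circ,\ \frac{\chi-\sigma}{2\theta}\lambda_p^\circ\ell^\top\Big).$$
Since $\dot\Omega=x\cdot r_\lambda-\lambda\cdot r_x$ and $E\ell=F\ell$,
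$$\dot\Omega=\frac\gamma\theta\big(\lambda_v\cdot v^\circ-s\cdot\lambda_p^\circ\big)+(1-\chi)\Big(v-\frac{F\ell}{2\theta}\Big)\cdot\lambda_p^\circ .$$
By (12),
$$|\dot\Omega|\le c\,\big(\theta^{-3/2}+(1-\chi)\theta^{-1/2}\big)\sqrt{\mathcal E(t_0)}.$$
The factor in parentheses is integrable, so (17) holds.

Write $\xi=(p,v,E)$, so that $p=R\tilde p^{\mathcal B}$. Then
$$\xi\cdot\lambda^\circ=\frac{\theta^{-\gamma}}{\mu_zd^2}\;n\cdot\Big(\frac{\sigma\kappa}2\,p+(1-\gamma)E\ell\Big),$$
and $p-E\ell=s\to0$ by Appendix B. By Lemma 4, $t^{-\gamma}n\cdot p$ converges to a nonzero linear function of $\xi(0)$. This holds for every unit $n$, so $\Gamma$ exists and has rank three. ∎

### D. Proof of Proposition 1

Here $G$ is constant, and $\dot\xi=\mathcal A\xi-\mathcal P(G\xi+\beta)$ with $\beta=(0,q_vw,0)$. Put
$$\zeta=\frac{w}{q_v^{-1}+\mu_p+\mu_zd^2},\qquad\lambda^*=(\zeta,\,0,\,-\zeta\ell^\top),$$
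$$x^*=-\big(t\mu_zd^2\zeta,\ (\mu_p+\mu_zd^2)\zeta,\ t\mu_z\zeta\ell^\top\big).$$
Substitution gives $\dot x^*=\mathcal Ax^*+M\lambda^*$ and $\mathcal A^\top\lambda^*=Gx^*+\beta$. Hence $x^*-\mathcal P\lambda^*$ solves the forced error equation. The position component of $x^*$ is $-\kappa wt/(1+\kappa)$, and $x^*$ is constant if $d=0$. It remains to bound $\mathcal P\lambda^*$ and the unforced errors.

In the coordinates $(x_o,F)$ we have $\mathcal A=\mathrm{diag}(\mathcal A_o,0)$ and $G=\mathrm{diag}(G_o,0)$. The block $\mathcal P_{oo}$ solves the Riccati equation of an observable time-invariant system with positive definite process weight. It is therefore bounded, and $\mathcal A_o-\mathcal P_{oo}G_o$ is uniformly exponentially stable [3], [4]. The equation
$$\dot{\mathcal P}_{oF}=(\mathcal A_o-\mathcal P_{oo}G_o)\mathcal P_{oF}+M_{oF}$$
then shows that $\mathcal P_{oF}$ is bounded.

For an unforced error, $x_o$ decays exponentially and $\dot F=-\mathcal P_{Fo}G_ox_o$ is integrable, so the error is bounded. Finally, $\lambda^*\cdot(F\ell,0,F)=0$ for all $F=F\Pi$. Thus the covector $\lambda^*$ has no $F$-component in these coordinates, and $\mathcal P\lambda^*$ is bounded. ∎

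### E. Proof of Theorem 3

Here $\gamma=0$. Put $r=m_{gp}-p_\ell$.

*Sufficiency.* Fix $\xi$, and let $(x,\lambda)$ be the limit of its $T$-solutions from Lemma 1. By Lemma 3 this limit satisfies $\int_0^\infty\tau h<\infty$ and $0\le W\le c/\tau$. Hence $W=\int_t^\infty h$ and $\tau W\le\int_t^\infty\tau h\to0$.

The GPS residual is $Em_{gp}-p=Fr+E_om_{gp}-s$, so $\chi|Fr|^2\le c(h+|x_o|^2)$. The rows of $F$ lie in $\mathcal H$. On $I_k=[k\delta,(k+1)\delta]$, Lemma 2 therefore gives
$$\eta_k|F(k\delta)|^2\le\int_{I_k}\chi\,|F(k\delta)r|^2\le c\int_{I_k}\big(\chi|Fr|^2+|\dot F|^2\big)\le c\int_{I_k}h .$$
Thus $\sum_kk\eta_k|F(k\delta)|^2<\infty$, and (7) yields $\liminf_k\mathcal E(k\delta)=0$. Applying (12) to the $T$-solutions with $t_0=k\delta$, and letting $T\to\infty$, gives $\limsup_T|\xi(T)|^2\le c\,\mathcal E(k\delta)$ for every $k$. Hence $\xi\to0$.

*Necessity.* With the magnetometer, $\mathcal H$ is spanned by a unit vector $n$. If (7) fails, then $\int_0^\infty\tau\chi(n\cdot r)^2<\infty$. With $\theta=1+t$, take
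$$x^\circ=(\theta\ell,\ \ell,\ \theta\Pi),\qquad\lambda^\circ=(0,\ 0,\ \Pi/\mu_z).$$
The size conditions of Lemma 4 hold. The residuals are $r_x=0$ and $r_\lambda=-Gx^\circ$, and $x^{\circ\top}Gx^\circ=\theta^2\chi(n\cdot r)^2$. So $|\dot\Omega|\le\tau\sqrt{h\chi}\,|n\cdot r|$. The Cauchy–Schwarz inequality and the last claim of Lemma 3 give (17), with $\varepsilon(t_0)^2=c\int_{t_0}^\infty\tau\chi(n\cdot r)^2$. Since $\lambda^\circ$ is constant, Lemma 4 shows that almost every error fails to converge to zero.

*Attitude.* Let $S=\hat RR^\top$ and $E=R\tilde Z\to0$. By (2), $\dot S=[\sigma_R]_\times S$. This is the gradient ascent of $\frac12\sum_i\rho_i\,e_i\cdot S(I_3-E)e_i$, which is a quadratic form in the unit quaternion of $S$. As usual for such flows, that quaternion equals $\varphi/|\varphi|$, where $\varphi=(\varphi_0,\varphi_\perp)\in\mathbb R\times\mathbb R^3$ solves a linear equation $\dot\varphi=K(t)\varphi$.

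At $E=0$ the form is diagonal, and its first entry is strictly the largest. After adding a multiple of the identity to $K$, we may therefore assume that $K(t)\to\mathrm{diag}(\alpha,-K_1)$ with $K_1\succeq\alpha I_3$ and $\alpha>0$. For all $t$ beyond some $t_1$,
$$\frac{d}{dt}\big(\varphi_0^2-|\varphi_\perp|^2\big)\ge\alpha|\varphi|^2 .$$
The solutions for which $\varphi_0^2-|\varphi_\perp|^2$ stays nonpositive after $t_1$ are exactly the square-integrable ones. They form a proper linear subspace, which corresponds to a null set of $\hat R(0)$. For any other solution, $\varrho=|\varphi_\perp|/|\varphi_0|$ is eventually below one and satisfies $\dot\varrho\le-2\alpha\varrho+o(1)$ almost everywhere. Hence $\varrho\to0$ and $S\to I_3$. ∎
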